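# Exact Memory Requirements of Ordered Subsets Algorithms That Converge Without Relaxation: Application to Tomography

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Ordered subsets (OS) algorithms for penalized-likelihood reconstruction are made convergent either by diminishing relaxation or by storing more than the image. We determine how much storage is needed without relaxation. Consider $p$ pixels and $M\ge2$ subsets, and let each subiteration be an arbitrary smooth function of the stored numbers and one subset's real-valued data. Suppose the algorithm repeats every $K$ subiterations and has a nondegenerate cycle, as under local linear convergence, that yields the solution on an open set of data with positive solutions. We prove that it must carry at least $p+\lceil (M-2)p/K\rceil$ numbers between subiterations, so the image alone is insufficient when $M\ge3$. The bound holds for almost every system with enough bins per subset; $3p$ bins suffice when $K=M$. A staggered gradient projection algorithm attains it whenever $M$ divides $K$, and converges globally at a linear rate. For algorithms that evaluate one subset gradient and update the image at every subiteration, the exact requirement is the sum of the ranks of the subset system matrices, with no genericity assumption.**

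## I. Introduction

Penalized-likelihood methods reconstruct tomographic images by maximizing an objective with one term per detector bin. Ordered subsets (OS) algorithms such as OS-EM [1] and OS-SPS [2] process a few of those terms at a time. They improve the image quickly and pass nothing but the image from one subset to the next. With noisy data, however, they typically approach a limit cycle that misses the solution.

One remedy is relaxation, as in RAMLA [3] and BSREM [4]. Ahn and Fessler [5] presented globally convergent versions of BSREM and OS-SPS, observed that a diminishing stepsize may be needed to remove the limit cycle, and identified the choice of stepsize as the main practical difficulty. The other remedy is storage. Incremental EM [6], incremental optimization transfer [7] and aggregated gradient methods [8] keep a record for each subset, and variance reduction [9] keeps a reference image and its gradient.

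This leaves a basic question. Are these remedies necessary, or could a better subiteration converge with neither? We answer it for smooth periodic algorithms with nondegenerate cycles, on sufficiently sampled generic systems. A subiteration may do any smooth computation with its own subset, and the order of the subsets may have any period. Extra storage is still unavoidable with three or more subsets, and we find its exact amount (Theorems 2 and 3). We also show that the large tables of [6]–[8] are forced by the usual OS structure (Theorem 1).

The closest results concern operator splitting. Ryu [10] proved that three operators admit no resolvent splitting without lifting, that is, without enlarging the state. Malitsky and Tam [11] found the minimal lifting when each resolvent is evaluated once, and Morin, Banert and Giselsson [12] included forward evaluations. Those results count the vectors kept between complete iterations, and they restrict the algorithm to fixed linear combinations of prescribed evaluations. They do not cover nonlinear updates such as EM. We count the numbers kept between *subiterations* and do not restrict the operations, so neither set of results contains the other. Baillon, Combettes and Cominetti [13] proved a different negative result for three or more sets: no function independent of the sets has the cycles of periodic projections as its minimizers.

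Counting the real numbers in smooth messages goes back to Mount and Reiter [14] and Abelson [15]. For $K=M$, our bound equals the traffic per link of ring all-reduce [16], and the linear part of the argument is related to tail-biting trellises [17]. The additional difficulty here is that the messages solve nonlinear feedback equations, and a subset may be visited many times.

## II. The Problem

### A. Penalized-Likelihood Image Reconstruction

The emission data have means $l_i(\lambda)=a_i'\lambda+r_i$, $i=1,\dots,N$, where $\lambda\in\mathbb R^p$ is the image, $a_i'\ge0$ is a row of the system matrix $A$, and $r_i>0$ is the background. Partition the bins into $S_1,\dots,S_M$, with $M\ge2$. Let $A_m$, $r^m$ and $y^m$ be the parts of $A$, $r$ and the data $y$ belonging to $S_m$. We maximize $\Phi=\sum_m f_m$, where

$$f_m(\lambda)=L_m(\lambda)-\beta_mR(\lambda),\qquad L_m(\lambda)=\sum_{i\in S_m}\big(y_i\log l_i(\lambda)-l_i(\lambda)\big),\tag{1}$$

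and $\beta_m\ge0$, $\sum_m\beta_m=\beta$. The penalty $R$ is convex and smooth ($C^\infty$), and $A'A+\beta\nabla^2R$ is assumed positive definite. As in [5], we work on a box $B=[0,U]^p$ large enough to contain the solutions considered. We treat the $y_i$ as positive real numbers. Then $\Phi$ is strongly concave on $B$ and has a unique maximizer $\hat\lambda(y)$.

Call $y$ *regular* if $\hat\lambda(y)$ is interior to $B$. Regular data form an open set. For the usual roughness penalties, this set contains the noiseless data of a uniform interior image.

Let $\Gamma_m(\lambda)=\partial\nabla f_m/\partial y^m$, the matrix with columns $a_i/l_i(\lambda)$, $i\in S_m$. Let $\Pi_m$ map $y$ to $y^m$. At regular data, differentiating $\nabla\Phi(\hat\lambda)=0$ gives

$$H\Lambda=\sum_{m}\Gamma_m(\hat\lambda)\Pi_m,\qquad H=-\nabla^2\Phi(\hat\lambda),\quad \Lambda=\partial\hat\lambda/\partial y.\tag{2}$$

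### B. Ordered Subsets Algorithms with Memory

An ordinary OS subiteration is

$$\lambda\leftarrow\lambda+\alpha D(\lambda)\nabla f_m(\lambda),\tag{3}$$

with a diagonal scaling $D$. We allow much more. A *periodic algorithm* with period $K$ and memory $d$ has an order $m_1,\dots,m_K$ containing every subset, and repeats the steps

$$z_k=T_k(z_{k-1},y^{m_k})\in\mathbb R^d,\qquad k=1,\dots,K.\tag{4}$$

It reads out the image $\pi(z_0,y^{m_1})$ once per period. The maps may depend on $A$, $r$ and the penalty in any way, and temporary storage inside a subiteration is free.

A *cycle* is a solution of (4) with $z_K=z_0$. It is *nondegenerate* if $1$ is not an eigenvalue of $\partial z_K/\partial z_0$. This holds whenever nearby errors decay as $Cq^n$ times the initial error, with $q<1$. A nondegenerate cycle continues smoothly to nearby data if the maps are smooth near it.

*Definition:* The algorithm is *exact* at regular data $y^\circ$ if it has a nondegenerate cycle near which $T_1,\dots,T_K,\pi$ are smooth, and the continued cycle satisfies $\pi(z_0(y),y^{m_1})=\hat\lambda(y)$ for all $y$ near $y^\circ$.

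The definition is local, so it permits projections and thresholds whose switching surfaces the cycle avoids. It does not ask the intermediate states to be images. A precomputed scaling can be held fixed, and need not be counted, if exactness does not depend on its value.

## III. Memory of Convergent Ordered Subsets Algorithms

### A. Single-Gradient Subiterations

First consider algorithms that keep the structure of (3). Subiteration $m$ forms an image from the state, evaluates one gradient there, and updates the state:

$$g_m=\nabla f_m\big(u_m(z_{m-1})\big),\qquad z_m=\Theta_m(z_{m-1},g_m),\qquad m=1,\dots,M.\tag{5}$$

Here $u_m$ and $\Theta_m$ are continuously differentiable near the cycle and do not involve $y$. The response of the next image to this gradient is

$$J_m=\frac{\partial}{\partial g}\,u_{m+1}\big(\Theta_m(z_{m-1},g)\big).$$

We say that the algorithm *updates at every subset* if $J_m$ is injective on the range of $A_m'$ for each $m<M$. For (3), $J_m=\alpha D$.

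An example is the following form of incremental optimization transfer [7]. Fix $\epsilon\ge\max_i y_i/r_i^2$, store one vector $t_m\in\operatorname{range}A_m'$ per subset, and cyclically set

$$\lambda=\arg\max_{x\in B}\Big\{\sum_l t_l'x-\frac\epsilon2\|Ax\|^2-\beta R(x)\Big\},\qquad t_m\leftarrow\nabla L_m(\lambda)+\epsilon A_m'A_m\lambda.\tag{6}$$

*Theorem 1:* Suppose that, on an open set of regular data, (5) has a cycle that is continuously differentiable in $y$, on which every image $u_m$ equals $\hat\lambda(y)$ and the algorithm updates at every subset. Then

$$d\ge\sum_{m=1}^M\operatorname{rank}A_m.$$

Algorithm (6) satisfies these hypotheses with equality, and its images converge to $\hat\lambda$.

The requirement is a whole sinogram when each $A_m$ has independent rows. It is $M$ whole images when each $A_m$ has rank $p$.

### B. Arbitrary Subiterations

Now we drop the structure (5). Some overdetermination is needed, since with $N=p$ independent bins an unpenalized problem with regular data is consistent and ordinary row-action methods can solve it.

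Call subset $m$ *connected* if $A_m$ has rank $p$, $r^m\notin\operatorname{range}A_m$, and the rows of $A_m$ cannot be split into two nonempty sets whose ranks add up to $p$. This condition allows sparse matrices.

*Theorem 2:* Suppose that a periodic algorithm with period $K$ and memory $d$ is exact at some regular data.

i) If $K=M\ge3$ and every subset is connected, then $d>p$.

ii) If $K=M$, every subset has at least $3p$ bins, and $(A,r)$ lies outside a set of measure zero, then

$$d\ge p+\left\lceil\frac{(M-2)p}{K}\right\rceil.\tag{7}$$

iii) For every $K$ and $p$ there is a number $N_0(K,p)$ such that (7) holds, for any order of period $K$, if every subset has at least $N_0$ bins and $(A,r)$ lies outside a set of measure zero.

The exceptional sets do not depend on the algorithm, which may be tailored to the scanner. When $K=M$, consecutive subsets can be merged by composing their subiterations. Thus i) needs only three connected groups of consecutive subsets, and ii) gives $d\ge2p(1-1/M')$ from $M'\ge2$ groups of at least $3p$ bins each.

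The proof uses the Poisson model only through Lemma 1. The bound (7) therefore also holds for general smooth finite sums, near a nondegenerate optimum, if the algorithm must remain exact when each term is perturbed by small polynomials of sufficiently high degree.

### C. Staggered Gradient Projection

Let $K$ be a multiple of $M$, and visit the subsets cyclically. Give pixel $j$ the offset $\tau_j=(j-1)(M-2)$. Its *window* consists of the $M$ steps $k\equiv\tau_j+i\pmod K$, $i=1,\dots,M$. The state contains a register $x_j$ for each pixel and some temporary sums $s_j$. Start with $x\in B$ and zero sums. Step $k$ is as follows.

1. Let $\mathcal J_k$ be the set of pixels at position $i=M$. Solve
$$\lambda_j=\mathcal P_{[0,U]}\big(x_j+\alpha\nabla_jf_{m_k}(\lambda)\big)\ \ (j\in\mathcal J_k),\qquad\lambda_j=x_j\ \ (j\notin\mathcal J_k),\tag{8}$$
where $\mathcal P$ denotes projection. Call the solution $\lambda^k$. Set $x=\lambda^k$ and $g=\nabla f_{m_k}(\lambda^k)$.
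2. For each pixel at a position $i\le M-1$, set $s_j=g_j$ if $i=1$, and add $g_j$ to $s_j$ otherwise.
3. For each pixel at position $i=M-1$, add $\alpha s_j$ to $x_j$ and release $s_j$.

The readout is the image computed in (8). The sum $s_j$ is carried only after steps $\tau_j+1,\dots,\tau_j+M-2$. These intervals are laid end to end around the period, so at most $\lceil(M-2)p/K\rceil$ sums are carried at once.

*Theorem 3:* Let $L$ be a Lipschitz constant for every $\nabla f_m$ on $B$, and let $0<\alpha<1/(LM^2)$. Then $\lambda^k$ converges to $\hat\lambda$ at a linear rate from every starting image. The algorithm is exact at regular data, and its memory equals the right side of (7).

Under the hypotheses of Theorem 2 ii) or iii), the least possible memory is therefore exactly $p+\lceil(M-2)p/K\rceil$ whenever $M$ divides $K$.

## IV. Proofs

### A. Proof of Theorem 1

Take a data perturbation $\delta y$ for which $\delta z_0=0$ to first order. Since $\hat\lambda=u_1(z_0)$, we have $\delta\hat\lambda=0$, and so $\delta g_m=\Gamma_m\delta y^m\in\operatorname{range}A_m'$ for all $m$.

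If $\delta z_{m-1}=0$ and $m<M$, then $0=\delta u_{m+1}=J_m\delta g_m$. Hence $\delta g_m=0$ and $\delta z_m=0$. By induction, $\Gamma_m\delta y^m=0$ for all $m<M$, and (2) gives the same for $m=M$. The kernel of $\partial z_0/\partial y$ thus has codimension at least $\sum_m\operatorname{rank}\Gamma_m=\sum_m\operatorname{rank}A_m$.

Algorithm (6) has the form (5), because $\nabla L_m=g_m+\beta_m\nabla R$. Its cycle is obtained by setting $\lambda=\hat\lambda(y)$. On the range of $A_m'$, the response is $(\epsilon A'A+\beta\nabla^2R)^{-1}$, which is injective.

Convergence follows by the usual surrogate argument [7]. After one pass, (6) maximizes the sum of $-\beta R$ and the functions

$$L_m(\bar\lambda_m)+\nabla L_m(\bar\lambda_m)'(x-\bar\lambda_m)-\frac\epsilon2\|A_m(x-\bar\lambda_m)\|^2\le L_m(x),$$

where $\bar\lambda_m$ is the image last used with subset $m$. Refreshing one function cannot lower the sum at the current image. By uniform strong concavity, the maximum then rises by at least a constant times the squared step. It never exceeds $\Phi(\hat\lambda)$, so the steps tend to zero. The surrogate gradient at the current image therefore approaches $\nabla\Phi$, and every cluster point satisfies the optimality conditions. ∎

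### B. Two Lemmas

Put $\varphi_i=\log l_i$, so that the columns of $\Gamma_m$ are the $\nabla\varphi_i$. Define

$$\rho_m(\lambda)=\min_{u\ne0}\operatorname{rank}\begin{bmatrix}\Gamma_m(\lambda)\\ \partial_u\Gamma_m(\lambda)\end{bmatrix}.$$

Call subset $m$ *$n$-rich* at $\lambda$ if no nonzero operator $\sum_{1\le|\nu|\le n}c_\nu\partial^\nu$ annihilates every $\varphi_i$, $i\in S_m$, at $\lambda$. Richness and lower bounds on $\rho_m$ are open conditions.

*Lemma 1:* a) If subset $m$ is connected, then $\rho_m>p$ on $B$.

b) If $|S_m|\ge3p$, then for almost every $(A,r)$ we have $\rho_m=2p$ on a dense open set of positive images.

c) If $|S_m|\ge\binom{n+p}{p}$, then for almost every $(A,r)$ the subset is $n$-rich on a dense open set of positive images.

*Proof:* Write $b_i=a_i/l_i(\lambda)$. The columns of $\partial_u\Gamma_m$ are $-(b_i'u)b_i$.

a) If the stacked matrix has rank $p$, then $\operatorname{diag}\{b_i'u\}$ preserves the range of $A_m$. So does every polynomial in this matrix, including the coordinate projection onto each level set of $i\mapsto b_i'u$. The ranks of the rows in these level sets therefore add up to $p$. By connectedness, $b_i'u$ is a constant $c$, that is, $A_mu=c(A_m\lambda+r^m)$. Since $r^m\notin\operatorname{range}A_m$, we get $c=0$ and $u=0$.

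b) A row dependence means that $b_i'w=(b_i'v)(b_i'u)$ for all $i\in S_m$, with $u$ and $(v,w)$ unit vectors. These parameters have $3p-2$ dimensions. For each choice, the equation is a nonzero polynomial condition on each $b_i$. The bad tuples $(b_i)$ thus form a semialgebraic set of dimension at most $3p-2+|S_m|(p-1)<|S_m|p$, which is a null set.

c) We have $\partial^\nu\varphi_i=(-1)^{|\nu|-1}(|\nu|-1)!\,b_i^\nu$. Richness fails only if a nonzero polynomial of degree at most $n$ vanishes at all the $b_i$. Such tuples form a null set.

For fixed $\lambda$, the map $(a_i,r_i)\mapsto b_i$ is a submersion, so the bad $(A,r)$ form a null set in both cases. Fubini's theorem and openness finish the proof. ∎

The next lemma is the source of the number $M-2$. Its proof follows the subset whose next use is farthest away, as in Belady's paging rule [18].

*Lemma 2:* Let $(m_k)_{k\in\mathbb Z}$ have period $K$ and contain each of $1,\dots,M$. Let the $p\times p$ matrices $Q_{k,m}$ satisfy

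$$Q_{k,m}=Q_{k-1,m}\ \ (m\ne m_k),\qquad Q_{k+K,m}=Q_{k,m}+I.$$

Let $\mathcal C_k$ be the sum of the ranges of $Q_{k-1,l}-Q_{k-1,l'}$ over all $l,l'\ne m_k$. Then

$$\sum_{k=1}^K\dim\mathcal C_k\ge(M-2)p.$$

*Proof:* Let $\ell(k)$ be the index whose first occurrence after step $k$ is latest. Put $\Delta_k=Q_{k,\ell(k)}-Q_{k-1,\ell(k-1)}$. Then $\Delta_1+\dots+\Delta_K=I$, so $\mathbb R^p$ has a basis in which each vector lies in the range of some $\Delta_k$.

Since $\ell(k-1)\ne m_k$, we have $\Delta_k=Q_{k,\ell(k)}-Q_{k,\ell(k-1)}$. Suppose $\Delta_k\ne0$. Step $k$ changes the next occurrence of $m_k$ only. Hence $\ell(k)=m_k$, and after step $k$ the index $\ell(k-1)$ is second latest.

Each of the other $M-2$ indices therefore occurs before either of these two. At each of those first occurrences $k'$, the two matrices defining $\Delta_k$ are unchanged, so $\operatorname{range}\Delta_k\subset\mathcal C_{k'}$. These steps have different indices and so are distinct modulo $K$.

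Since $\mathcal C_{k+K}=\mathcal C_k$, every basis vector lies in at least $M-2$ of $\mathcal C_1,\dots,\mathcal C_K$. Each $\mathcal C_k$ contains at most $\dim\mathcal C_k$ basis vectors, and the claim follows. ∎

### C. Proof of Theorem 2

Since $K\ge M$, we may assume $d<2p$; in case i), suppose that $d\le p$. Let $\mathcal Y$ be an open set of data on which the algorithm is exact. We shrink it finitely many times, always to a nonempty open set. In particular, we can make any given smooth matrix function have constant rank.

In cases ii) and iii), $A$ has rank $p$ outside a null set, so $y\mapsto\hat\lambda$ is an open map by (2). By Lemma 1, we may assume throughout $\mathcal Y$ that

- in cases i) and ii), each $\Gamma_m$ has rank $p$ and $\rho_m(\hat\lambda)>d$;
- in case iii), each subset is $n$-rich at $\hat\lambda$, with $n$ chosen in Step 3.

*Step 1: A conservation identity.* Along the cycle, write $F_k=\partial T_k/\partial z$, $G_k=\partial T_k/\partial y^{m_k}$ and $Z_k=\partial z_k(y)/\partial y$. Let $\pi_z,\pi_y$ be the partial derivatives of the readout. Then

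$$Z_k=F_kZ_{k-1}+G_k\Pi_{m_k},\qquad Z_K=Z_0,\qquad\Lambda=\pi_zZ_0+\pi_y\Pi_{m_1}.$$

By nondegeneracy we can define

$$Y_K=H\pi_z(I-F_K\cdots F_1)^{-1},\qquad Y_{k-1}=Y_kF_k,$$

which gives $Y_K-Y_0=H\pi_z$. Put $X_k=Y_kZ_k$ for $k\ge1$, and $X_0=Y_0Z_0-H\pi_y\Pi_{m_1}$. Then

$$X_k-X_{k-1}=W_k\Pi_{m_k},\qquad X_K-X_0=H\Lambda,\tag{9}$$

where $W_k=Y_kG_k$ for $k>1$ and $W_1=Y_1G_1+H\pi_y$. Comparing with (2),

$$\sum_{k:\,m_k=m}W_k=\Gamma_m(\hat\lambda)\qquad\text{for every }m.\tag{10}$$

*Step 2: Informed steps.* Let $V_k=\ker\Pi_{m_k}$ be the space of perturbations of the other subsets' data. Shrink $\mathcal Y$ so that $Z_{k-1}$ and the stacked pair $(Z_{k-1},\Lambda)$ have constant rank on $V_k$, for every $k$. Call step $k$ *informed* if the two ranks agree, that is, if

$$V_k\cap\ker Z_{k-1}\subset\ker\Lambda.\tag{11}$$

An informed step can determine the solution, to first order, from its input state and its own data. The readout equation shows that step $k=1$ is informed.

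If step $k$ is uninformed, constant rank provides, after shrinking $\mathcal Y$, a smooth vector field $\xi_k$ with

$$\xi_ky^{m_k}=0,\qquad\xi_kz_{k-1}=0,\qquad\xi_k\hat\lambda\ne0.\tag{12}$$

Here $\xi_k$ acts on functions of $y$ by directional differentiation.

*Step 3: Uninformed steps can be bypassed.* We claim that at some $y\in\mathcal Y$ there are linear maps $E_m$, from $\mathbb R^p$ into the perturbations of $y^m$, such that

$$\Gamma_mE_m=I,\qquad G_kE_m=0\ \text{ for every uninformed }k\text{ with }m_k=m.\tag{13}$$

In cases i) and ii), subset $m$ has a single step $k$. If it is uninformed, (10) reads $\Gamma_m(\hat\lambda)=Y_kG_k$. The matrix $G_k$ is a function of $(z_{k-1},y^m)$, so $\xi_kG_k=0$. Applying $\xi_k$ gives $\partial_u\Gamma_m=(\xi_kY_k)G_k$ with $u=\xi_k\hat\lambda\ne0$. Since $G_k$ has $d$ rows, $\rho_m\le d$, a contradiction. All steps are therefore informed, and any right inverse of $\Gamma_m$ satisfies (13).

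In case iii), fix $m$ and stack the $G_k$ of its uninformed steps into a matrix $G$. Shrink $\mathcal Y$ so that $\Gamma_m$ stacked on $G$ has constant rank. If (13) has no solution at some point, then $v'\Gamma_m$ lies in the row space of $G$ there for some $v\ne0$. By constant rank, this relation extends smoothly to a neighborhood. It has the form

$$\Big(\sum_{1\le|\nu|\le s}c_\nu(y)\,\partial^\nu\varphi_i(\hat\lambda(y))\Big)_{i\in S_m}=\sum_k\sum_{j=1}^{n_k}e_{kj}(y)\,h_{kj}(z_{k-1}(y),y^m).\tag{14}$$

Here $k$ runs over the uninformed steps of subset $m$, the $e_{kj}$ are smooth scalars, and the $h_{kj}$ are smooth row-vector functions. Initially $s=1$ and $n_k=d$. The leading polynomial $\sum_{|\nu|=s}c_\nu(y)\eta^\nu$ is nonzero at every $y$.

We remove the terms on the right by repeated differentiation, as in Abel's method for functional equations. Take the first $k$ with $n_k>0$. If $e_{k1}$ vanishes identically, drop its term. Otherwise, shrink $\mathcal Y$ so that $e_{k1}$ never vanishes, divide (14) by it, and apply $\xi_k$. The result again has the form (14), with these changes:

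- By (12), $\xi_k$ annihilates every $h_{kj}$ belonging to this $k$, so $n_k$ decreases by one.
- For a later step $k'$, the chain rule adds the partial derivatives of $h_{k'j}$ with respect to $z$. Thus $n_{k'}$ grows by a factor of at most $d+1$.
- Earlier steps have no terms, and acquire none.
- The order $s$ increases by one. The leading polynomial is multiplied by $\eta'(\xi_k\hat\lambda)/e_{k1}$, so it remains nonzero.

The process ends after a number of operations bounded in terms of $K$ and $d$. As $d<2p$, the final order is at most a number $n=n(K,p)$. The right side is then zero, so a nonzero operator of order at most $n$ annihilates every $\varphi_i$, $i\in S_m$. This contradicts $n$-richness.

Hence (13) is solvable throughout the shrunken set. Treating the subsets in turn proves the claim, with $N_0=\binom{n+p}{p}$.

*Step 4: Counting.* Work at a point where (13) holds, and regard $E_m$ as a map into the full data space. By (2), $H\Lambda E_m=I$ for every $m$.

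Define $Q_{k,m}=X_kE_m$. By (9), step $k$ changes only $Q_{k,m_k}$, and $Q_{K,m}=Q_{0,m}+I$. By (13), uninformed steps change nothing. Delete those steps and extend periodically. Every subset still occurs, because its matrix must gain $I$ in each period. Lemma 2 therefore applies to the informed steps.

Let $k$ be informed and let $l,l'\ne m_k$. Then

$$Q_{k-1,l}-Q_{k-1,l'}=Y_{k-1}Z_{k-1}(E_l-E_{l'}),$$

and the range of $E_l-E_{l'}$ lies in $V_k\cap\ker\Lambda$. On $V_k$, the map $\Lambda$ has rank $p$ and the map $Z_{k-1}$ has rank at most $d$. By (11), we get $d\ge p$ and

$$\dim\mathcal C_k\le\dim Z_{k-1}(V_k\cap\ker\Lambda)=\operatorname{rank}(Z_{k-1}|_{V_k})-p\le d-p.$$

There are at most $K$ informed steps, so Lemma 2 gives $K(d-p)\ge(M-2)p$. This is (7). In case i) it contradicts $d\le p$. ∎

### D. Proof of Theorem 3

Equation (8) has a unique solution, by contraction, since $\alpha L<1$. After the first complete windows, step $k$ changes only the pixels in $\mathcal J_k$, according to

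$$\lambda_j^k=\mathcal P_{[0,U]}\big(\lambda_j^{k-1}+\alpha\bar g^k_j\big),\qquad\bar g^k=\sum_{i=0}^{M-1}\nabla f_{m_{k-i}}(\lambda^{k-i}).\tag{15}$$

This is gradient projection with bounded delays, and we adapt the standard analysis [19]. Put $\delta_k=\|\lambda^k-\lambda^{k-1}\|$. Then

$$\|\bar g^k-\nabla\Phi(\lambda^k)\|\le LM\sum_{i=0}^{M-1}\delta_{k-i}.\tag{16}$$

The projection gives $(\bar g^k)'(\lambda^k-\lambda^{k-1})\ge\delta_k^2/\alpha$. By concavity,

$$\Phi(\lambda^k)-\Phi(\lambda^{k-1})\ge\frac{\delta_k^2}{\alpha}-\frac{LM}{2}\sum_{i=0}^{M-1}\big(\delta_k^2+\delta_{k-i}^2\big).$$

Let $\sigma_n=\sum_{k>n}\delta_k^2$ and $\omega_n=\sum_{i=0}^{K+M-1}\delta_{n-i}^2$, and let $C$ denote constants independent of $n$. Summing over $k>n$ and using $1/\alpha>LM^2$ gives

$$\sigma_n\le C\big(\Phi(\hat\lambda)-\Phi(\lambda^n)+\omega_n\big).\tag{17}$$

Pixel $j$ was last updated at some step $k\in(n-K,n]$. The number $\bar g_j^k-(\lambda_j^k-\lambda_j^{k-1})/\alpha$ lies in the normal cone of $[0,U]$ at $\lambda_j^n$. By (16), it differs from $\nabla_j\Phi(\lambda^n)$ by at most $C\sqrt{\omega_n}$. If $\mu$ is the modulus of strong concavity, it follows that

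$$\Phi(\hat\lambda)-\Phi(\lambda^n)+\frac\mu2\|\hat\lambda-\lambda^n\|^2\le\nabla\Phi(\lambda^n)'(\hat\lambda-\lambda^n)\le C\sqrt{\omega_n}\,\|\hat\lambda-\lambda^n\|.$$

Both the objective gap and the squared distance are thus at most $C\omega_n$. Now (17) gives $\sigma_n\le C(\sigma_{n-K-M}-\sigma_n)$. Hence $\sigma_n$, $\omega_n$ and the distance decay geometrically.

At regular data, $\lambda^k\equiv\hat\lambda$ defines a cycle. The projection is inactive on it, so the maps are smooth nearby; unused registers are set to zero.

To check nondegeneracy, note that a fixed vector of the linearized period map yields a $K$-periodic solution of the linearization of (15). Each pixel changes once per period, so this solution is constant. Then (15) shows that it lies in the kernel of $H$, so it vanishes. Every state entry is built from recent images and their gradients, so the fixed vector is zero. ∎

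## V. Discussion

Within the class studied here, the limit cycle cannot be removed by a better scaling function, an exact subset solver, or a longer ordering pattern. Under the hypotheses of Theorem 2, an algorithm with $s$ numbers beyond the image needs a period of at least $(M-2)p/s$. With one visit per subset, the least memory is $2(1-1/M)$ images, rounded up to a whole number of entries. Keeping the usual single-gradient update at every subset raises the cost to that of Theorem 1. The relaxed algorithms of [5] escape these bounds because their stepsizes never repeat. Variance reduction [9] escapes Theorem 1 by evaluating more than one gradient per subiteration.

The hypotheses matter. Smoothness on real-valued data prevents several numbers from being packed into one. Theorem 2 does not cover degenerate cycles, including those whose correctness rests on a quantity conserved from initialization. Its sharp form is proved for generic systems, and our $N_0(K,p)$ is very large. For a given sparse system, Theorem 1 and, under connectedness, Theorem 2 i) apply. All the bounds concern exact convergence; small steps and symmetric orders can make the remaining bias small [20].

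The staggered algorithm establishes sharpness, but we do not claim that it has OS acceleration, and we report no simulations. The least memory compatible with an $M$-fold acceleration, when several gradients per subiteration are allowed, remains open. So does the sharp form of (7) for sparse scanner geometries.
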